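# Detached Meta-Wrapper: Sharp Unrolling Horizons for a Differentiable Wrapping Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-Wrapper learns a feature selector for click-through rate (CTR) prediction by differentiating through $N$ look-ahead gradient steps, of size $\beta$, of the base predictor. The predictor is detached from these steps, so the training update is not the gradient of the stated objective. We determine how large $N$ can be before convergence fails, when the in-bag and out-of-bag losses agree. For nonconvex predictors, the objective is a Lyapunov function until $N\beta$ is of order $\log(1/\beta)$. Beyond this horizon, training can be trapped away from all stationary points. We locate the horizon up to an additive constant, and find that the in-bag term of the objective doubles it. For convex predictors, every horizon is safe exactly when the weight of the wrapper loss is at most one. Finally, giving the predictor the inner learning rate restores convergence for all horizons and weights.

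## 1 Introduction

CTR models estimate whether a user will click on an item, and many of them first select the relevant part of the user's history. Cao, Xu, Yang and Huang [1] treat this selection as a wrapper problem [2]. Their Meta-Wrapper advances a copy of the predictor by $N$ gradient steps and scores the selector by the out-of-bag loss of that copy. The final objective is the in-bag loss plus $\mu$ times this score.

The copy is detached (Algorithm 1, line 1 of [1]). Thus the selector follows the gradient of the whole objective, while the predictor follows the gradient of the in-bag loss alone. The convergence proof in [1] applies the descent lemma to this update as though it were a gradient, and it places no restriction on $N$. Two questions are left:

- **Descent:** Does the detached update decrease any function at all?
- **Horizon:** More inner steps bring the method closer to a traditional wrapper. Can they destroy convergence?

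We answer both when the two losses agree, which isolates the effect of the detach operation. Let $C_0,C_1,C_2$ bound the gradient, the Hessian and the Lipschitz constant of the Hessian. Put
$$T=N\beta C_1,\qquad \epsilon=\beta C_0C_2/C_1 .$$
Table 1 gives the value of $T$ at which convergence is lost. The column $\mu=\infty$ refers to a selector trained on the wrapper loss alone.

**Table 1.** Critical horizon $T$, under the hypotheses of Theorems 2 and 3. Hidden constants depend only on $\mu$.

| Loss in the predictor | $0<\mu\le1$ | $1<\mu<\infty$ | $\mu=\infty$ |
|---|---|---|---|
| Nonconvex | $\log\frac1\epsilon+O(1)$ | $\log\frac1\epsilon+O(1)$ | $\frac12\log\frac1\epsilon+O(1)$ |
| Convex | $\infty$ | $\Theta(1/\epsilon)$ | $\log\frac1\epsilon+O(1)$ |

This paper makes three contributions:

- We prove convergence of the detached update below each horizon in Table 1, with no strong convexity or nondegeneracy assumption.
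- We construct matching counterexamples with four parameters. We also give one fixed smooth loss on which the method fails for every small $\beta$ and all sufficiently large $N$.
- We show that the update has the same equilibria as joint training, with the same linear stability, and that a change of learning rate removes the horizon.

## 2 Related Work

### 2.1 Unrolled Bilevel Optimization

Differentiation through an inner solver is a standard approach to bilevel learning [3]. For strongly convex inner problems, Shaban et al. [4] analyze truncated backpropagation. Ji et al. [5] show that a bounded number of warm-started steps leaves a nonvanishing error. For nonconvex inner problems, Arbel and Mairal [6] and Bolte et al. [7] work under Morse-type conditions. Ji, Yang and Liang [8] prove convergence of multi-step MAML with an inner step of order $1/N$, that is, with $T=O(1)$.

The unrolled methods in [5], [7], [8] either keep the inner iterate or differentiate through its initialization. Meta-Wrapper does neither. Our guarantees for it reach beyond $T=O(1)$ without conditions on critical points, although they need the two losses to be close.

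### 2.2 Learning With Look-Ahead

Look-ahead steps that are differentiated and then discarded also occur in unrolled GANs [9], DARTS [10] and LOLA [11]. Letcher et al. [12] prove local convergence and saddle avoidance for related rules with a small look-ahead. Letcher [13] shows that global convergence can fail when players have competing losses. Our two players share one loss, so the failures below are created by the look-ahead. We know of no earlier sharp horizon for such a scheme.

## 3 Problem Statement

### 3.1 The Detached Update

Let $z=(\theta,\phi)$ collect the parameters of the predictor and the selector, and let $L(z)$ be their loss. The wrapping operator $U_\phi$ and the wrapper loss $M$ are
$$S_\phi(\theta)=\theta-\beta\nabla_\theta L(\theta,\phi),\qquad U_\phi=S_\phi^N,\qquad M(z)=L(U_\phi(\theta),\phi).$$
The objective is $\mathcal L=L+\mu M$ for $0<\mu<\infty$, and $\mathcal L=M$ for $\mu=\infty$. The detached update is
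$$z_{i+1}=z_i-\gamma_i\big(v(z_i)+\zeta_i\big),\qquad v=(\nabla_\theta L,\ \nabla_\phi\mathcal L). \tag{1}$$
The derivative in $\phi$ passes through all $N$ inner steps.

**Remark 1.** In [1], both batches come from random splits of one training set, so both batch losses estimate the same $L$. The error $\zeta_i$ represents their deviation from it. If the batch losses are within $\delta\le1$ of $L$ in $C^2$ on a sufficiently large ball, the chain rule gives $\|\zeta_i\|=O(\delta)$ along a bounded run. We do not require the errors to be independent or centered.

**Assumption 1.** The loss $L$ is nonnegative and has a locally Lipschitz Hessian. Every slice $f=L(\cdot,\phi)$ satisfies
$$\|\nabla f\|\le C_0,\qquad \|\nabla^2f\|\le C_1,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le C_2\|x-x'\|. \tag{2}$$
Moreover, $\beta C_1<1$.

The bounds (2) are those of [1], imposed only in $\theta$. We call $L$ *convex* if its slices are convex. Besides $T$ and $\epsilon$, we use
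$$\lambda=1+\beta C_1,\qquad \nu=1-\beta C_1,\qquad \kappa=C_0C_2/C_1^2.$$

### 3.2 Safe Settings and Traps

As in [1], we consider bounded runs. A setting $(N,\beta,\mu)$ is **safe** for $L$ if $\nabla L(z_i)\to0$ along every bounded run of (1) with bounded errors and
$$\sum_i\gamma_i=\infty,\qquad \sum_i\gamma_i^2<\infty,\qquad \sum_i\gamma_i\|\zeta_i\|^2<\infty .$$

A **trap** is a compact set with nonempty interior such that

1. $\nabla_\theta L$ does not vanish on it, and
2. for some $\delta>0$, no run with $\gamma_i\le\delta$ and $\|\zeta_i\|\le\delta$ can leave it.

A trap rules out safety: take $\zeta_i=0$ and $\gamma_i=\delta/(i+1)$. Along this run $\nabla\mathcal L$ does not tend to zero either. Otherwise $L$ would fall by a constant multiple of $\gamma_i$ at every late step, contradicting $L\ge0$.

## 4 Motivation

Fix $\phi$, and write $f,m,h$ for the slices of $L,M,\mathcal L$. The selector descends $\mathcal L$ by construction. The predictor does so too if
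$$\langle\nabla h,\nabla f\rangle\ge c_*\|\nabla f\|^2\quad\text{for some }c_*>0. \tag{3}$$
The gradient of $m$ can be exponentially large in $T$, so (3) might be expected to fail once $T$ is of order one. The following example shows why it does not.

**Example 1 (Gradient-Flow Wrapper).** Replace $U_\phi$ by the time-$t$ map $\Phi_t$ of $\dot x=-\nabla f(x)$. Then $m(\Phi_\tau x)=f(\Phi_{t+\tau}x)$. Differentiating at $\tau=0$ gives
$$\langle\nabla m(x),\nabla f(x)\rangle=\|\nabla f(\Phi_tx)\|^2\ge0.$$
Hence (3) holds with $c_*=1$ for every loss, every duration and every finite $\mu$.

The example uses the classical fact that a flow transports its own vector field. Gradient descent commutes with its own whole steps, but not with the much shorter steps $\gamma_i\to0$. The horizon is the time that this defect needs to become dominant.

## 5 Methodology

We first turn (3) into a convergence result, and then determine when it holds and what happens when it fails. All proofs are in the Appendix.

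### 5.1 Convergence Result

**Theorem 1.** Suppose that Assumption 1 holds and that all slices satisfy (3) with the same $c_*$. For every bounded run with bounded errors, there is a constant $C$ such that, for all $k$,
$$\sum_{i<k}\gamma_i\|\nabla L(z_i)\|^2\le C\Big(1+\sum_{i<k}\gamma_i^2+\sum_{i<k}\gamma_i\|\zeta_i\|^2\Big).$$
The constant depends on the run only through the two bounds. In particular, the setting is safe.

For $\gamma_i=(i+1)^{-1/2}$ and $\|\zeta_i\|\le\delta\le1$, this gives $\min_{i<k}\|\nabla L(z_i)\|^2=O(k^{-1/2}\log k+\delta^2)$.

### 5.2 Nonconvex Base Predictors

Below, $A$ denotes a sufficiently large absolute constant, and $A_\mu$ depends only on $\mu$. All counterexamples are smooth losses on $\mathbb R^2\times\mathbb R^2$.

**Theorem 2.** For $\mu\in(0,\infty]$, let
$$\Gamma=\epsilon\,\lambda^N\min\{\sqrt\mu,\ \nu^{-N}\}.$$

1. If $\Gamma<2$, every loss satisfying Assumption 1 obeys (3), and the setting is safe.
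2. If $\Gamma\ge A$, $\epsilon\le1$ and $\kappa\ge A$, some loss satisfying Assumption 1 has a trap.

Some lower bound on $\kappa$ is natural. Taylor's formula gives $\|\nabla^2f\|^2\le4C_0C_2$, so for small $\kappa$ the constant $C_1$ is not the effective curvature bound.

Since $\beta C_1=\epsilon/\kappa\le\epsilon$, the theorem yields the first row of Table 1. Any fixed positive weight on the in-bag loss therefore doubles the horizon as $\epsilon\to0$.

The losses in Theorem 2 depend on $N$ and $\beta$. The failure itself does not require such tuning.

**Theorem 3.** There is one smooth loss $L\ge0$, with every derivative in $z$ bounded, that has a trap whenever $\mu\in(0,\infty]$,
$$\beta\le1/A_\mu\qquad\text{and}\qquad N\beta\ge\log(1/\beta)+A_\mu.$$

Thus convergence for arbitrary $N$ cannot follow from the derivative bounds assumed in [1], even without sampling noise. By Example 1, the same loss obeys (3) at every horizon when the inner solver is gradient flow.

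### 5.3 Convex Base Predictors

**Theorem 4.** Consider convex losses satisfying Assumption 1. For the claims about traps, assume also that $\epsilon\le1$ and $\kappa\ge A$.

1. If $0<\mu\le1$, every $N$ is safe.
2. If $1<\mu<\infty$, the setting is safe when $\epsilon T<4/\sqrt\mu$. Some convex loss has a trap when $\epsilon T\ge A_\mu$.
3. If $\mu=\infty$, the setting is safe when $\epsilon\nu^{-N}<2$. Some convex loss has a trap when $T\ge\log(1/\epsilon)+A$.

The range $\mu\le1$ is introduced in [1] to balance two tasks. It is exactly the range in which convex predictors tolerate every horizon.

### 5.4 Implicit Regularization

**Theorem 5.** Under Assumption 1, for all $N$ and $\mu$, the zeros of $v$ are the critical points of $L$. At such a point, the Jacobian of $v$ is diagonalizable over $\mathbb R$. It has the same numbers of positive, negative and zero eigenvalues as $\nabla^2L$.

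The first assertion parallels [7, Proposition 5.2], which concerns the undetached objective. When the two losses agree, the wrapper can change the path of training, but it cannot move an equilibrium or destabilize a nondegenerate minimum. The theorem also shows that a local analysis would not detect the traps.

### 5.5 Removing the Horizon

Let the predictor keep the first inner step, which has already been computed:
$$\theta_{i+1}=S_{\phi_i}(\theta_i),\qquad \phi_{i+1}=\phi_i-\gamma\nabla_\phi\mathcal L(z_i). \tag{4}$$

**Theorem 6.** Under Assumption 1, fix any $N$, any $\mu\in(0,\infty]$ and any ball. For all sufficiently small $\gamma>0$, every run of (4) that stays in the ball satisfies $\sum_i\|\nabla L(z_i)\|^2<\infty$.

The proof uses the shift argument of receding-horizon control [14]. In our examples, it is the predictor's *small* learning rate that permits failure.

## 6 Conclusion

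The detached Meta-Wrapper update descends its objective because the inner solver approximately transports the predictor's gradient. We have found how long this remains true, shown that convergence fails afterwards, and given a repair.

The traps require long horizons and may be thin. They do not bear on the experiments of [1], which use $N\le3$. Whether they occur in that architecture, and how often, remains open.

## Appendix: Proofs

We establish five lemmas and then prove the theorems.

For a slice $f$, let $x_k$ be the inner iterates. Put $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $J_k=\partial x_k/\partial x_0$. If $\bar H_k$ is the average Hessian on $[x_k,x_{k+1}]$, then
$$g_{k+1}=(I-\beta\bar H_k)g_k,\qquad J_{k+1}=(I-\beta H_k)J_k. \tag{5}$$
In particular, $\nu\|g_k\|\le\|g_{k+1}\|\le\lambda\|g_k\|$. With the velocity $u_k=-g_k$ and the tangent vector $w_k=J_ku_0$, the chain rule gives
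$$\langle\nabla m,\nabla f\rangle(x_0)=\langle g_N,J_Ng_0\rangle=\langle u_N,w_N\rangle. \tag{6}$$

We fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Dots denote derivatives along $\dot z=-v(z)$. Positive constants $c,C$ may change between occurrences.

**Lemma 1.** The defect $d_N=J_Ng_0-g_N$ satisfies
$$\|d_N\|\le\epsilon\lambda^N\|g_0\|,\qquad \|d_N\|\le\tfrac14\epsilon(\lambda/\nu)^N\|g_N\|.$$
If $f$ is convex, then also
$$\|d_N\|\le\tfrac12\epsilon T\|g_0\|,\qquad \|d_N\|\le\tfrac12\epsilon\nu^{-N}\|g_N\|.$$

*Proof.* By (5), $d_{k+1}=(I-\beta H_k)d_k+\beta(\bar H_k-H_k)g_k$. Also $\|\bar H_k-H_k\|\le\frac12\beta C_2\|g_k\|$. Hence
$$\|d_N\|\le\tfrac12\beta^2C_2\sum_{k<N}\lambda^{N-1-k}\|g_k\|^2. \tag{7}$$
Assume $g_0\ne0$, and set $t_k=\lambda^k\|g_0\|/C_0$. Then $\lambda^{-k}\|g_k\|^2\le C_0\|g_0\|\min(t_k,1/t_k)$. These minima sum to at most $2\lambda/(\lambda-1)$, which gives the first bound.

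For the second, use $\|g_k\|^2\le C_0\nu^{k-N}\|g_N\|$ and $\sum_{j=1}^N\lambda^{j-1}\nu^{-j}\le(\lambda/\nu)^N/(2\beta C_1)$.

For convex $f$, the matrices in (5) are contractions, so (7) holds with $\lambda$ replaced by $1$. The last two bounds follow from $\|g_k\|^2\le C_0\|g_0\|$ and $\|g_k\|^2\le C_0\nu^{k-N}\|g_N\|$, respectively. ∎

**Lemma 2.** On every bounded set,
$$\|\nabla_\theta M\|+\|\nabla_\phi M-\nabla_\phi L\|\le C\|\nabla_\theta L\|.$$
Consequently, $c\|v\|\le\|\nabla L\|\le C\|v\|$ and $\|\nabla\mathcal L\|\le C\|v\|$ there.

*Proof.* We have $\nabla_\theta M=J_N^\top g_N$ and
$$\nabla_\phi M=(\nabla_\phi L)(x_N,\phi)+(\partial_\phi x_N)^\top g_N.$$
Both $\|g_N\|$ and $\|x_N-x_0\|$ are at most $C\|g_0\|$. The Jacobians are locally bounded and $\nabla_\phi L$ is locally Lipschitz. This proves the first claim, and the others follow from the definition of $v$. ∎

We next build losses in which the selector rotates the predictor's landscape. Take a smooth $f\ge0$ on $\mathbb R^2$, a point $p\in\mathbb R^2$ and $r>0$. Fix a smooth $V\ge0$, constant near $0$ and near $\infty$, with $V'(\frac12)<0<V'(2)$. Write $\alpha=\arg\phi$, and define
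$$L(\theta,\phi)=\big(1-\chi(4\|\phi\|/r)\big)f(x)+V(\|\phi\|/r),\qquad x=\operatorname{Rot}(-\alpha)\theta-p. \tag{8}$$
This loss is smooth. Its slices inherit (2), and convexity, from $f$.

Gradient descent commutes with rigid motions. On the annulus $r/2\le\|\phi\|\le2r$, the objective is therefore $h(x)$ plus a positive multiple of $V$. It follows that
$$\dot x=-\nabla f(x)-\|\phi\|^{-2}\langle\xi,\nabla h(x)\rangle\,\xi,\qquad \xi=\partial x/\partial\alpha. \tag{9}$$

**Lemma 3.** Let $Q$ be a compact planar set with nonempty interior, cut out of an open set by finitely many smooth inequalities $\Psi_j\le0$. Suppose that $\nabla f\ne0$ on $Q$. Suppose also that, for all $\phi$ in the annulus, (9) gives $\dot\Psi_j<0$ at every point of $Q$ where $\Psi_j=0$. Then $\{z:x\in Q,\ r/2\le\|\phi\|\le2r\}$ is a trap for (8).

*Proof.* By the choice of $V$, the two constraints on $\|\phi\|$ also decrease strictly when they are active. By compactness, there is $\rho>0$ such that every constraint with value in $[-\rho,0]$ has time derivative at most $-\rho$. A sufficiently short step with sufficiently small error decreases these constraints. It changes each of the others by less than $\rho$. Finally, $\|\nabla_\theta L\|=\|\nabla f(x)\|>0$. ∎

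**Lemma 4.** Let $f\ge0$ be smooth on $\mathbb R^2$ and satisfy (2). Let $x_0=x_{-1}-\beta\nabla f(x_{-1})$. Suppose that, in Cartesian coordinates $(s,y)$, we have $f=a(s)$ with $a'<0$ near the segment $[x_{-1},x_0]$. If $\langle\nabla h,\nabla f\rangle(x_0)<0$, then some loss satisfying Assumption 1 has a trap. It can be chosen convex if $f$ is convex.

*Proof.* We may assume that the segment lies on $y=0$. The hypothesis says that $\partial_sh(x_0)>0$.

A gradient step strictly decreases $f$ at a noncritical point, and by (5) the later iterates remain noncritical. Thus $f(x_0)<f(x_{-1})$ and $m(x_0)<m(x_{-1})$. So $\partial_sh<0$ at some point $x_-$ of the segment to the left of $x_0$.

Fix $c_0>0$ such that $c_0\sqrt{1+y^2}$ satisfies (2). Replace $f$ by $(1-\tau)f+\tau c_0\sqrt{1+y^2}$. This preserves (2) and convexity. For small $\tau>0$, it also preserves both signs of $\partial_sh$.

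Let $Q$ be a thin rectangle with axis $[x_-,x_0]$. Then $\partial_sh<0$ on its left edge, $\partial_sh>0$ on its right edge, and $y\,\partial_yf>0$ on the other two edges. Also $\nabla f\neq0$ on $Q$.

Use (8) with $p=(0,R)$ and $r=R/B$. Then $\xi=(y+R,-s)$, and on $Q$ equation (9) becomes
$$\dot s=-\partial_sf-\frac{R^2}{\|\phi\|^2}\,\partial_sh+O(B^2/R),\qquad \dot y=-\partial_yf+O(B^2/R).$$
Here $R^2/\|\phi\|^2\ge B^2/4$. Choose first $B$ and then $R$ large. The field points strictly inward on all four edges, and Lemma 3 applies. ∎

The last lemma prescribes the Hessians along a convex trajectory while hardly changing its gradients.

**Lemma 5.** Let $n_1,\dots,n_K$ be unit vectors that take at most $D$ values, and let $u$ satisfy $\langle n_j,u\rangle\ge\sigma>0$ for all $j$. Let $\eta,\ell>0$ satisfy $\ell\le\beta\sigma/8$ and $2K\eta\ell\le\sigma/2$. There is a smooth convex $\rho\ge0$, vanishing near the segment $[-\beta u,0]$, with
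$$\|\nabla\rho\|\le2K\eta\ell,\qquad \|\nabla^2\rho\|\le D\eta,\qquad \|\nabla^3\rho\|\le CD\eta/\ell.$$
Along gradient descent on $-\langle u,x\rangle+\rho(x)$ from $x_0=0$, we have $H_k=\eta n_kn_k^\top$ for $1\le k\le K$, and $H_k=0$ otherwise.

*Proof.* Let $\psi$ vanish on $(-\infty,-\ell]$ and satisfy $\psi''(t)=\eta\chi(t/\ell)$. Then $0\le\psi'\le2\eta\ell$. Define $x_{k+1}=x_k+\beta u_k$, where
$$u_k=u-\sum_{1\le j\le\min(k-1,K)}\psi'(\ell)\,n_j-\mathbf 1_{\{1\le k\le K\}}\psi'(0)\,n_k.$$
Set $\rho(x)=\sum_{j=1}^K\psi(\langle n_j,x-x_j\rangle)$.

Since $\|u_k-u\|\le\sigma/2$, we have $\langle n_j,x_{k+1}-x_k\rangle\ge4\ell$ for all $j,k$. So $x_k$ lies before the slab $|\langle n_j,x-x_j\rangle|\le\ell$ when $k<j$, and beyond it when $k>j$. This identifies $(x_k)$ as the gradient descent trajectory and gives its Hessians. The segment $[-\beta u,0]$ lies before every slab. Slabs with the same normal are disjoint, so at most $D$ slabs overlap. The derivative bounds follow. ∎

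### Proof of Theorem 1

By (3), $\langle\nabla\mathcal L,v\rangle\ge\min(c_*,1)\|v\|^2$. On a ball containing the run, $\nabla\mathcal L$ is Lipschitz and $v$ is bounded. The descent lemma and Lemma 2 give
$$\begin{aligned}\mathcal L(z_{i+1})-\mathcal L(z_i)&\le-c\gamma_i\|v(z_i)\|^2+C\gamma_i\|v(z_i)\|\|\zeta_i\|+C\gamma_i^2\\&\le-c\gamma_i\|\nabla L(z_i)\|^2+C\gamma_i\|\zeta_i\|^2+C\gamma_i^2.\end{aligned}$$
Summing and using $\mathcal L\ge0$ proves the inequality.

Under the conditions in the definition of safety, $G_i=\|\nabla L(z_i)\|$ satisfies $\sum_i\gamma_iG_i^2<\infty$. Hence $\liminf G_i=0$. Also $|G_{i+1}-G_i|\le C\gamma_i$. For any $t>0$, each sufficiently late passage from below $t$ to above $2t$ therefore contributes at least $ct^3$ to this sum. There are finitely many such passages, so $G_i\to0$. ∎

### Proof of Theorem 2

**Statement (1).** By (6), $\langle\nabla m,\nabla f\rangle\ge\|g_N\|^2-\|g_N\|\|d_N\|$. This has two consequences.

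- If $\|d_N\|\le t\|g_0\|$ with $t\sqrt\mu<2$, then $\langle\nabla m,\nabla f\rangle\ge-t^2\|g_0\|^2/4$. So (3) holds with $c_*=1-\mu t^2/4$.
- If $\|d_N\|\le t\|g_N\|$ with $t<1$, then $\langle\nabla m,\nabla f\rangle\ge(1-t)\nu^{2N}\|g_0\|^2$. So (3) holds for every $\mu$.

When $\Gamma<2$, Lemma 1 supplies one of these conditions.

**Statement (2).** Replace $f(x)$ by $f(tx)/(C_1t^2)$, with $t=C_0/(10C_1)$, and replace $\beta$ by $\beta C_1$. This preserves $T,\epsilon,\kappa,\Gamma$ and the hypotheses of Lemma 4. We may thus assume
$$C_0=10,\qquad C_1=1,\qquad C_2=\kappa/10,\qquad \beta=\epsilon/\kappa\le1/A. \tag{10}$$
All constants in this proof are absolute, and $A$ is chosen last.

*The loss.* Fix smooth functions $a,b,\omega$, each with compactly supported derivative, as follows.

- We have $|a'|,|a''|\le1$, and $a'\le-\frac12$ on $[\frac12,13.5]$. Further, $a'(s)$ equals $-s$ on $[0,\frac12]$, equals $-1$ on $[2,12]$, and equals $s-14$ on $[13.5,14]$.
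- The function $b$ is even, $|b|,|b'|,|b''|\le1$, and $b(y)=-y^2/2$ for $|y|\le\frac12$. The ratio $-b'(y)/y$ is nonincreasing for $y>0$, positive on $(0,2)$ and zero afterwards.
- The function $\omega$ is nondecreasing and $|\omega''|\le\frac14$. It equals $0$ for $s\le6$ and $1$ for $s\ge12$.

Let $N_1\ge0$ be the least integer with $\lambda^{-N_1}\le\sqrt\mu$. Put $N_2=\lceil28/\beta\rceil$ and $N_3=N-N_1-N_2$. Then $\lambda^{N_2}\le C$ and $\nu^{N_2}\ge c$. If $N_3$ were negative, we would have $\Gamma\le C$. Hence $N_3\ge0$.

With small constants $c_0$ and then $c_1$, put
$$\eta=c_0\epsilon,\qquad y_0=c_1\min(\eta,\lambda^{-N_3}),\qquad x_0=(\tfrac12\lambda^{-N_1},\,y_0).$$
Let $s_*$ be the first point in $[2,3]$ visited by gradient descent on $a$ from $\frac12\lambda^{-N_1}$. Up to a constant that makes it nonnegative, define
$$f=a(s)+\omega(s)b(y)+\frac{\eta\beta^2}{4\pi^2}\,\chi(s-4)\sin\frac{2\pi(s-s_*)}\beta\,\sin\frac{2\pi(y-y_0)}\beta .$$

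*Derivative bounds.* For $j\le3$, the last term has $j$th derivatives of size $O(\eta\beta^{2-j})$. Hence $\|\nabla f\|\le10$ and $\|\nabla^3f\|\le C+Cc_0\kappa\le\kappa/10$.

On $3\le s\le5$, the Hessian has norm $O(\eta)\le1$. On $6\le s\le12$, the diagonal entries of $I\pm\nabla^2f$ are at least $\frac34$ and $1-\omega$, and the squared off-diagonal entry is at most $\omega'^2$. Taylor's formula for the nonnegative function $1-\omega$ gives $\omega'^2\le\frac12(1-\omega)$. So both matrices are positive semidefinite. Elsewhere the Hessian is diagonal with entries in $[-1,1]$. Thus (2) holds.

*The trajectory.* After $N_1$ steps, $s=\frac12$ and $w=(\frac12,0)$. Both sines vanish at every iterate in $3\le s\le5$, so the last term of $f$ does not change the trajectory.

For small $c_1$, we have $y_0\le y_k\le y_0\lambda^{N_2+N_3}\le\frac12$ for all $k\le N$. The speed in $s$ is $-a'+\omega'y^2/2$, which lies in $[\frac12,2]$ for $s\in[\frac12,13.5]$. The iterates cannot cross $s=14$. So $s\in[13.5,14)$ after the next $N_2$ steps.

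*The tangent vector.* Write $w_k=(p_k,q_k)$. During these $N_2$ steps, $\|w_k\|\le C$ and $y_k\le Cy_0$. Until $s$ reaches $3$, we have $p_k\ge c$ and $q_k=0$. While $3\le s_k\le5$,
$$p_{k+1}=p_k-\beta\eta\chi(s_k-4)q_k,\qquad q_{k+1}=q_k-\beta\eta\chi(s_k-4)p_k.$$
Thus $p$ does not decrease, and $q\le-c\eta$ on leaving this strip. Afterwards,
$$q_{k+1}=(1+\beta\omega(s_k))q_k+\beta\omega'(s_k)y_kp_k.$$
It follows that $q_{N_1+N_2}\le-c\eta+Cy_0\le-c\eta/2$, when $c_1$ is small.

In the last $N_3$ steps, $u_k=(14-s_k,y_k)$. Each step multiplies both $u_k$ and $w_k$ by $\operatorname{diag}(\nu,\lambda)$. Set
$$X=\eta\lambda^{N_3},\qquad Z=\max\{\nu^{N_3},\min(1,\mu^{-1/2})\}\le1.$$
Since $\|u_0\|^2\le\min(1,\mu)$, we obtain, with $1/\infty=0$,
$$\mu^{-1}\|u_0\|^2+\langle u_N,w_N\rangle\le CZ^2-c\eta y_0\lambda^{2N_3}=CZ^2-cc_1\min(X^2,X). \tag{11}$$

Finally, $X\ge c\Gamma Z$. For $\mu\le1$, this follows from $\lambda^{N_1}\le2/\sqrt\mu$ and $Z=1$. For $\mu>1$, it follows from $N_1=0$ and $\nu^N\ge c\nu^{N_3}$. Hence (11) is negative when $A$ is large. By (6), Lemma 4 applies, with $x_{-1}=(\frac12\lambda^{-N_1-1},y_0)$. ∎

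### Proof of Theorem 3

The loss has a curved valley that leads onto a ridge. Gradient descent overshoots the bends by $O(\beta)$, and the ridge amplifies this displacement.

*The loss.* Choose a smooth unit-speed curve $\mathbf c(s)$, $-3\le s\le17$, with unit normal $\mathbf n$ and $\mathbf c''=k\mathbf n$. We require
$$k=k_0>0\ \text{ for }s\le1,\qquad k=0\ \text{ for }s\ge3,\qquad \int_0^3e^sk(s)\,ds=0.$$
Take $k$ small enough that $\mathbf c(s)+y\mathbf n(s)$ defines coordinates for $|y|\le3$. Place the origin at the center of the initial circular arc.

Use $a,b,\omega$ from the preceding proof, with two changes. Now $a'=-1$ for all $s\le12$, and $\omega$ rises smoothly from $-1$ on $s\le4$ to $1$ on $s\ge12$. Set $f=a(s)+\omega(s)b(y)$ on $[-2,16]\times[-2.5,2.5]$. Extend $f$ smoothly to be constant outside a compact set, and add a constant to make it nonnegative. Define $L$ by (8), with $p=0$ and $r=1$. All its derivatives are bounded.

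*The overshoot.* Put $y=\beta Y$. As a function on the plane, $y$ has gradient $\mathbf n$ and Hessian $-k(1-ky)^{-1}\mathbf c'\mathbf c'^\top$. Taylor's formula shows that, for bounded $Y$, an inner step has the form $(s,Y)\mapsto(s,Y)+\beta G(s,Y,\beta)$. Here $G$ is smooth up to $\beta=0$, and
$$G(s,Y,0)=\big(-a',\ \omega Y-\tfrac12k\,a'^2\big).$$

Let $N_2=\lceil32/\beta\rceil$. Apply the usual Gronwall estimate for one-step methods to this system and its variational equation. It shows that the $N_2$-step map converges in $C^1$, near $(0,0)$, to the time-$32$ flow of $G(\cdot,\cdot,0)$. The final $s$ lies in $(13.5,14)$. Call the final $Y$-coordinate $E_\beta(s,Y)$.

For $s\le4$, the limiting equation is $dY/ds=-Y-k/2$. After that, $Y$ is multiplied by a constant times $e^{s}$, where $s$ is the starting value, because $\omega=1$ at the end of the path. Hence
$$E_0(s,Y)=C'e^s\big(e^sY+\tfrac12k_0(e^s-1)\big),\qquad C'>0.$$
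So $E_0(0,0)=0<\partial_sE_0(0,0)$. There is therefore a fixed rectangle $Q_0$, centered at $(0,0)$, such that for all small $\beta$:

- $\partial_sE_\beta\ge c$ and $\|\nabla E_\beta\|\le C$ on $Q_0$;
- $E_\beta\le-c$ on the left edge, and $E_\beta>0$ on the right edge.

*The trap.* Put $N_3=N-N_2$ and $X=\beta(1+\beta)^{N_3}$. Taking $A_\mu$ large makes both $X$ and $\beta N_3$ as large as we wish. Let
$$Q=\{(s,Y)\in Q_0:\ E_\beta\le-1/(2X)\}.$$
This set has nonempty interior and misses the right edge. Rotation preserves $y$ and shifts $s$ at rate $1/k_0$. So (9) reads
$$\dot Y=-Y,\qquad \dot s=(1-k_0y)^{-2}-(k_0\|\phi\|)^{-2}\partial_sh. \tag{12}$$
Here $\partial_sh=-1+\mu\,\partial_sm$, or $\partial_sh=\partial_sm$ if $\mu=\infty$. The field points inward on the horizontal edges.

The last $N_3$ inner steps occur where the coordinates are Cartesian and $f=a(s)+b(y)$, up to a constant. Therefore
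$$\partial_sm=b'(y_N)\,\partial_sy_N+O\big((1-\beta)^{2N_3}\big). \tag{13}$$

On the curve $E_\beta=-1/(2X)$, these steps stay in $|y|\le\frac12$. There $y_N=-\frac12$ and $\partial_sy_N=X\partial_sE_\beta$. So $\partial_sm\ge cX$, and (12) gives $\dot E_\beta<0$ for large $X$.

It remains to treat the left edge. Since $-b'(y)/y$ is nonincreasing in $|y|$, the derivative of $y\mapsto y-\beta b'(y)$ lies between $0$ and $(y-\beta b'(y))/y$. Multiplying these bounds gives
$$|\partial_sy_N|\le|y_N|\,|\partial_sE_\beta|/|E_\beta|\le C.$$
Moreover, $|y|$ reaches $\frac12$ with at least $(\log X-C)/\beta$ steps remaining. It then increases towards $2$, with speed bounded below on each compact subinterval of $[\frac12,2)$. Thus $b'(y_N)\to0$ as $X\to\infty$, uniformly in $\beta$. By (12) and (13), $\dot s>0$ on the left edge when $A_\mu$ is large. Lemma 3 completes the proof. ∎

### Proof of Theorem 4

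**Statement (1).** By (5), $\langle g_N,J_Ng_0\rangle=\langle g_0,Wg_0\rangle$, where $W$ is a product of $2N$ symmetric matrices $B$ with $0\preceq B\preceq I$. Each factor satisfies $\|x-Bx\|^2\le\|x\|^2-\|Bx\|^2$. Telescoping and the Cauchy–Schwarz inequality give
$$\|x-Wx\|^2\le2N(\|x\|^2-\|Wx\|^2).$$
If $\|x\|=1$ and $\langle x,Wx\rangle=-t\le0$, then $(1+t)^2\le2N(1-t^2)$. So $t\le(2N-1)/(2N+1)$. For $\mu\le1$, condition (3) therefore holds with $c_*=2/(2N+1)$.

The safety claims in Statements (2) and (3) follow from the convex bounds of Lemma 1, as in the proof of Theorem 2(1). For the traps, we use the normalization (10).

**Statement (2).** Choose $D$ such that $\cos^{D+1}\vartheta>1/\mu$, where $\vartheta=\pi/(D+1)$. For $1\le j\le D$, let $\Pi_j$ be the orthogonal projection onto the line spanned by $(\cos j\vartheta,\sin j\vartheta)$. With $u=(1,0)$,
$$\langle u,\Pi_D\cdots\Pi_1u\rangle=-\cos^{D+1}\vartheta.$$

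Apply Lemma 5 with $\sigma=\sin\vartheta$, $\ell=c_1\beta$ and $\eta=c_2\epsilon$. Use the normals $(\sin j\vartheta,-\cos j\vartheta)$ in order, repeating each one $\lceil\Lambda/(\beta\eta)\rceil$ times. The Jacobian of the $j$th block is a contraction within $e^{-\Lambda}$ of $\Pi_j$. Also $2K\eta\ell\le2D(\Lambda+1)c_1$. For every $N>K$, it follows that
$$\langle u_N,w_N\rangle\le-\cos^{D+1}\vartheta+De^{-\Lambda}+2D(\Lambda+1)c_1.$$

Choose $\Lambda$ large and then $c_1$ small, so that Lemma 5 applies and this bound is below $-1/\mu$. Then choose $c_2$ so that $\|\nabla^2\rho\|\le\frac12$ and $\|\nabla^3\rho\|\le\kappa/20$. These choices depend only on $\mu$, and $N>K$ holds when $\epsilon T\ge A_\mu$.

Finally, replace the linear term $-s$ by a smooth nonnegative convex function whose slope is $-1$ until beyond $x_N$ and then rises slowly to $0$. The resulting $f$ satisfies (2) and is affine near $[-\beta u,0]$. Since $\|u_0\|=1$, Lemma 4 applies.

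**Statement (3).** Let $\eta=c_2\epsilon$, with $c_2\le\frac12$ a small absolute constant. Apply Lemma 5 with
$$u=(1,\eta/8),\quad n_j=n=(1,1)/\sqrt2,\quad K=\lceil1/\beta\rceil,\quad \ell=\beta/64,\quad \sigma=\tfrac12.$$
Then $\|\nabla\rho\|\le\eta/16$.

Fix a smooth convex $a\ge0$ with $|a'|,a''\le1$ and bounded third derivative, such that $a'=-1$ for $s\le12$ and $a'=s-14$ on $[13.5,14]$. Let $b\ge0$ be smooth and convex, with slope $-\eta/8$ for $y\le T$, rising slowly to $0$ afterwards. Put
$$f=\frac{a((1-\eta)s)}{1-\eta}+b(y)+\rho(s,y).$$
This function is convex, satisfies (2), and is affine near $[-\beta u,0]$.

At step $K+1$, the tangent vector is $u-\tau\langle n,u\rangle n$, where $\tau=1-(1-\beta\eta)^K\ge\eta/2$. Its second coordinate is at most $-\eta/8$. The second coordinate of the velocity is at least $\eta/16$.

Beyond the slabs, $\rho$ is affine and the coordinates decouple. Both velocity coordinates keep their positive sign, so no slab is met again. The second coordinates of $u_k$ and $w_k$ therefore stay constant.

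Within $C/\beta$ steps, $(1-\eta)s$ enters $[13.5,14)$, and it stays there. Each later step multiplies the first coordinates of $u_k$ and $w_k$ by $1-\beta(1-\eta)$. Hence, for $T\ge\log(1/\epsilon)+A$,
$$\langle u_N,w_N\rangle\le Ce^{-2(1-\eta)T}-\frac{\eta^2}{128}\le\Big(Ce^{-A}-\frac{c_2^2}{128}\Big)\epsilon^2.$$
Here we used that $\epsilon^{-2\eta}$ is bounded. The right side is negative for large $A$, and Lemma 4 applies. ∎

### Proof of Theorem 5

The first assertion follows from Lemma 2. At a critical point, let $B=\nabla^2L$, let $H$ be its $\theta\theta$ block, and let $P$ be the projection onto the $\theta$ coordinates. The chain rule gives
$$\nabla^2M=(I-\beta BP)^NB(I-\beta PB)^N=B(I-\beta PB)^{2N}.$$
The $\theta$ rows of this matrix are $(I-\beta H)^{2N}$ times those of $B$. So the $\theta$ rows of $\nabla^2\mathcal L$ are $W$ times those of $B$, where $W=I+\mu(I-\beta H)^{2N}$, or $W=(I-\beta H)^{2N}$ if $\mu=\infty$. In both cases $W\succ0$, and
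$$Dv=\operatorname{diag}(W^{-1},I)\,\nabla^2\mathcal L.$$
Thus $Dv$ is similar to a symmetric matrix that is congruent to $\nabla^2\mathcal L$.

It remains to compare $\nabla^2\mathcal L$ with $B$. Let $B_t=(1-t)B+t\nabla^2M$ for $0\le t\le1$. If $B_tu=0$, the $\theta$ rows give $PBu=0$. Then $\nabla^2M\,u=Bu$, and so $Bu=0$. Conversely, $Bu=0$ implies $B_tu=0$. The kernel is constant along this path of symmetric matrices, so no eigenvalue changes sign. Finally, $\nabla^2\mathcal L$ is a positive multiple of some $B_t$. ∎

### Proof of Theorem 6

Let $g_0=\nabla_\theta L(z_i)$ and $G=\nabla_\phi\mathcal L(z_i)$. With $\phi_i$ fixed, the predictor's step decreases $L$ by at least $\frac\beta2\|g_0\|^2$. Since $U_\phi\circ S_\phi=S_\phi\circ U_\phi$, it decreases $M$ by at least $\frac\beta2\|g_N\|^2\ge\frac\beta2\nu^{2N}\|g_0\|^2$.

That step changes $\nabla_\phi\mathcal L$ by at most $C\|g_0\|$. Applying the descent lemma to the selector's step gives
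$$\mathcal L(z_{i+1})-\mathcal L(z_i)\le-c\|g_0\|^2-\gamma\|G\|^2+C\gamma\|g_0\|\|G\|+C\gamma^2\|G\|^2.$$
For small $\gamma$, the right side is at most $-\frac\gamma2\|v(z_i)\|^2$. Summing over $i$ and applying Lemma 2 proves the claim. ∎
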